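# Exact Rényi Privacy under Insertions and Removals via a Transfer Inequality for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private training owes much of its privacy to hiding the steps in which each record is used. When two datasets differ by both insertions and removals, both output laws are Gaussian mixtures, and the closed formulas of Rényi accounting no longer apply. We prove that, for independent random vectors $A,B$ and an independent standard Gaussian $Z$,
$$D_\alpha(A+Z\,\|\,B+Z)\le D_\alpha(A-B+Z\,\|\,Z)\qquad\text{for all }\alpha\ge\tfrac12,$$
and that this range of orders is best possible. We use it to determine the exact Rényi privacy, under $K$ arbitrary edits, of Gaussian training with independently sampled records. This covers Poisson sampling, balls-in-bins batching and nonnegative matrix mechanisms. Removing all $K$ records is always a worst case, and the value has a closed form at integer orders. We also obtain the exact privacy profile, including under substitution, which was left open for matrix mechanisms. In sufficiently long runs, no mixed edit is the worst case at any $\varepsilon\ge0$.

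## 1 Introduction

Differentially private training adds Gaussian noise to sums of clipped gradients over random batches. When one dataset contains the other, its analysis reduces to comparing a Gaussian mixture with a single Gaussian [1–5]. The integer moments of this likelihood ratio are explicit, which is what makes Rényi accounting convenient.

Datasets need not be nested. A record may be substituted, or some members of a group may leave while others join. A mixture must then be compared with another mixture. For DP-SGD with Poisson sampling, Schuchardt et al. [6] found the extremal pair for each way of splitting $K$ edits into removals and insertions. The resulting guarantee is a maximum of $K+1$ divergences, evaluated numerically. They left substitutions for correlated noise as future work [6, Section 3.5]. We therefore ask:

> *What is the exact privacy of amplified Gaussian training under $K$ arbitrary edits, and which edits are the worst?*

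We answer this completely for Rényi privacy. Our starting point is an idea that Saxena et al. [7] use to certify robustness against backdoors. They break a symmetric neighboring relation into asymmetric pieces, follow each piece through the whole computation by its own privacy profile, and take the worst piece only at the end. We carry out this decomposition for mechanisms whose steps are dependent. We then compare the pieces with a new inequality, which moves all the randomness of one hypothesis to the other.

**Contributions** We prove the transfer inequality in every dimension, for arbitrary independent priors and the optimal range of orders (Theorem 4.1). We find a tight dominating pair for every split of the edits, allowing adaptive queries and correlated noise (Theorem 5.1). Together these give the exact Rényi privacy under $K$ edits (Theorem 5.2). Finally, we show that mixed splits can also be dropped from $(\varepsilon,\delta)$ accounting in long runs (Theorem 5.3).

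## 2 Related Work

**Group Privacy of DP-SGD** Ganesh [2] gives tight guarantees when the whole group is inserted or the whole group is removed. Schuchardt et al. [6, Theorem 3.8] treat mixed edits one split at a time. Explicit Rényi upper bounds for groups are given by Jiang et al. [8] and in the appendix of [7]. We identify the maximizing split, which yields a formula that is both explicit and exact.

**Correlated Noise and Structured Batching** Dominating pairs for amplified matrix mechanisms [3, 4] and balls-in-bins sampling [5] concern adding or zeroing out a record. So do the Rényi accountants of [9, 10]. Theorem 5.1 is a two-sided version of the dimension reduction in [3] and contains the pair of [6] as a special case.

**Comparing the Two Directions** For one Poisson-sampled record, Mironov, Talwar and Zhang [1, Theorem 5] show that removal dominates insertion in Rényi divergence. This is the case of our inequality with $A$ constant, $B$ supported on two points and $\alpha\ge1$. Lebeda et al. [11] conjectured the analogue for composed privacy profiles. Our subject is the case where both $A$ and $B$ are random.

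**Gaussian Inequalities** Our proof uses the Gaussian interpolation method of Slepian and Kahane [12], a duplication argument in the style of Ginibre [13], and the stochastic-control method for functional inequalities [14, 15]. Lemma A.1 adapts the ideas behind the correlation inequalities of Hu [16] and Hargé [17] to a tilted measure.

## 3 Background and Preliminaries

**Divergences** For laws $P,Q$ with positive densities $p,q$, write
$$M_\alpha(P\|Q)=\int p^\alpha q^{1-\alpha},\qquad D_\alpha=\frac{\log M_\alpha}{\alpha-1},\qquad H_\varepsilon(P\|Q)=\int(p-e^\varepsilon q)_+ .$$
The Kullback–Leibler divergence is $D_1=\lim_{\alpha\uparrow1}D_\alpha$ [18].

**Gaussian Mixtures** Throughout, $Z$ is a standard Gaussian vector independent of everything else, $\varphi$ is its density, and $\Phi$ is the univariate normal distribution function. For a random vector $A$ in $\mathbb R^n$, let $P_A$ be the law of $A+Z$. Its density with respect to $P_0=\mathcal N(0,I)$ is
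$$L_A(x)=\mathbb E\,e^{\langle A,x\rangle-|A|^2/2}.$$
The function $\ell_A=\log L_A$ is convex. Call a smooth function *regular* if each of its derivatives of positive order is bounded. If $A$ is bounded, then $\ell_A$ is regular.

**Amplified Gaussian Training** Fix a noise level $\sigma>0$, a law $\pi$ on $\{0,1\}^T$, and a lower-triangular $T\times T$ matrix $C$ with nonnegative entries. Each record $z$ of the dataset $D$ independently draws a hidden participation vector $\xi_z\sim\pi$. The mechanism $\mathcal M$ releases
$$y_t=\sum_{u\le t}C_{tu}\sum_{z\in D}\xi_{z,u}\,g_u(z;y_{<u})+\sigma Z_t,\qquad t=1,\dots,T.$$
The $Z_t$ are independent standard Gaussians in $\mathbb R^d$. The queries $g_u$ are arbitrary measurable functions of norm at most one. DP-SGD corresponds to $C=I$, and other choices of $C$ give matrix mechanisms.

**Neighboring Relations** Write $D\approx_{r,s}D'$ if $D'$ is obtained from $D$ by removing at most $r$ records and inserting at most $s$. The relation $\approx_K$ of at most $K$ edits is the union of the relations $\approx_{r,s}$ with $r+s=K$. A split $(r,s)$ is *mixed* if $r,s\ge1$.

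**Exact Guarantees** Define
$$\delta_{r,s}(\varepsilon)=\sup_{D\approx_{r,s}D'}H_\varepsilon(\mathcal M(D)\|\mathcal M(D')),\qquad \rho_K(\alpha)=\sup_{D\approx_KD'}D_\alpha(\mathcal M(D)\|\mathcal M(D')),$$
where the suprema also range over $d$ and the queries. The privacy profile under $K$ edits is $\max_{r+s=K}\delta_{r,s}$.

## 4 Transferring Randomness between Hypotheses

**Basic Setup** We observe a random signal in Gaussian noise and must decide whether the signal is distributed as $A$ or as $B$. If $B$ is constant, subtracting it gives the equivalent problem of detecting $A-B$ in noise. If $B$ is random and hidden, it cannot be subtracted. The following theorem shows that the detection problem still provides a bound.

**Theorem 4.1 (Transfer inequality).** *Let $A,B$ be independent random vectors in $\mathbb R^n$. For every $\alpha\in[\frac12,\infty)$,*
$$D_\alpha(P_A\|P_B)\le D_\alpha(P_{A-B}\|P_0).\tag{1}$$
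*The inequality is strict if $A,B$ are bounded and $\langle A-A',B-B'\rangle$ is not almost surely zero, where $(A',B')$ is an independent copy of $(A,B)$. For every $\alpha\in(0,\frac12)$, inequality (1) fails for some $A,B$ with $n=1$.*

Informally, fluctuations of $A$ and $B$ can mask each other when they belong to different hypotheses, whereas they add up when they belong to the same one. The proof is in Appendix A.

**Connection to the Second-Moment Method** Let $\alpha\ge2$ be an integer, and let $U^{(1)},\dots,U^{(\alpha)}$ be independent copies of $U$. Expanding $L_U^\alpha$ and integrating gives the classical identity
$$M_\alpha(P_U\|P_0)=\mathbb E\exp\Big(\sum_{k<l}\langle U^{(k)},U^{(l)}\rangle\Big).\tag{2}$$
The case $\alpha=2$ underlies the lower-bound method of Ingster and Suslina [19], and it requires a simple null hypothesis. Theorem 4.1 extends it, as an inequality, to a mixture null:
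$$1+\chi^2(P_A\|P_B)\le\mathbb E\,e^{\langle A-B,\;A'-B'\rangle}.$$

**Why do standard arguments not suffice?** A data-processing argument would apply at every order, while (1) fails below $\frac12$. Joint convexity bounds the left side by the divergence with $B$ revealed, but that quantity is at least as large as the right side. The randomness also cannot be moved one summand at a time. If $B_1,B_2$ are independent copies of a nonconstant symmetric vector, then $D_\alpha(P_0\|P_{B_1+B_2})>0=D_\alpha(P_{-B_1}\|P_{B_2})$.

## 5 Accounting for Arbitrary Edits

We (i) decompose $\approx_K$ into its splits, (ii) find a tight dominating pair for the entire run under each split, and (iii) compare these pairs by Theorem 4.1. For independent $\xi_1,\xi_2,\ldots\sim\pi$, put
$$U_k=\sigma^{-1}C(\xi_1+\dots+\xi_k)\in\mathbb R^T .$$
The proofs for this section are in Appendix B.

**Theorem 5.1 (Tight dominating pairs).** *For all $r,s\ge0$ and all $\varepsilon\in\mathbb R$,*
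$$\delta_{r,s}(\varepsilon)=H_\varepsilon(P_{U_r}\|P_{-U_s}).$$
*One pair of datasets with nonadaptive scalar queries attains this for every $\varepsilon$.*

**Theorem 5.2 (Exact Rényi privacy).** *For all $K\ge1$ and $\alpha\in[\frac12,\infty)$,*
$$\rho_K(\alpha)=D_\alpha(P_{U_K}\|P_0),$$
*and removing $K$ records attains this value. At integer orders $\alpha\ge2$ it is determined by (2). If $C\xi_1$ is not almost surely constant, every mixed split gives a strictly smaller value.*

**Example 1: DP-SGD with Poisson Sampling** Let $C=I$, and let the coordinates of $\xi$ be independent Bernoulli variables with mean $\gamma$. For integer $\alpha\ge2$, equation (2) gives
$$\rho_K(\alpha)=\frac{T}{\alpha-1}\log\sum_{m=0}^{\alpha K}e^{m^2/2\sigma^2}\,[z^m]\Big(\sum_{j=0}^K\tbinom Kj\gamma^j(1-\gamma)^{K-j}e^{-j^2/2\sigma^2}z^j\Big)^{\alpha},$$
where $[z^m]$ extracts a coefficient. One polynomial power thus replaces the $K+1$ numerical integrals of [6]. At $\alpha=2$ and as $\gamma\to0$, the exact value is asymptotic to $TK^2\gamma^2(e^{1/\sigma^2}-1)$. The explicit bound in [7] has $e^{K^2/\sigma^2}$ in place of $e^{1/\sigma^2}$.

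**Example 2: Balls-in-Bins with Correlated Noise** Let $\pi$ be uniform on participation patterns $x_1,\dots,x_b$, and put $G(i,j)=\sigma^{-2}\langle Cx_i,Cx_j\rangle$. For integer $\alpha\ge2$ and independent uniform indices $I_{k,i}\in\{1,\dots,b\}$,
$$\rho_K(\alpha)=\frac1{\alpha-1}\log\mathbb E\exp\Big(\sum_{1\le k<l\le\alpha}\ \sum_{i,j=1}^KG(I_{k,i},I_{l,j})\Big).$$

**Example 3: Substitutions** Substituting $s$ records is a special case of $\approx_{s,s}$, and the datasets attaining Theorem 5.1 differ by such a substitution. The exact privacy profile under $s$ substitutions is therefore $H_\varepsilon(P_{U_s}\|P_{-U_s})$. This answers the question of [6] on substitutions for Gaussian matrix mechanisms. The Rényi divergence of this pair is at most $\rho_{2s}(\alpha)$.

Since Theorem 4.1 reaches down to order $\frac12$, it also controls the privacy profile of a long run at every $\varepsilon\ge0$.

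**Theorem 5.3 (Long runs).** *Suppose $C\xi_1$ is not almost surely constant. Run $\mathcal M$ adaptively $N$ times with fresh participation vectors and noise, and let $\delta^N_{r,s}$ be the resulting profiles. There are finite $N_0$ and $x_1$, depending only on $\pi,C,\sigma,K$, such that every mixed split of $K$ satisfies*
$$\delta^N_{r,s}(\varepsilon)<\delta^N_{K,0}(\varepsilon)$$
*for all $\varepsilon\ge0$ when $N\ge N_0$, and for all $\varepsilon\ge Nx_1$ when $N\ge1$.*

For $N\ge N_0$, an accountant that checks only pure removal and pure insertion, as in [2], is thus exact for arbitrary edits.

## 6 Conclusion

The Rényi divergence between two Gaussian mixtures is at most the divergence between their difference mixture and pure noise, at every order $\alpha\ge\frac12$. Combined with a decomposition of the neighboring relation, this reduces the Rényi privacy of amplified Gaussian training under arbitrary edits to one explicit quantity.

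**Limitations.** First, we do not prove the analogue of (1) for $H_\varepsilon$ with $\varepsilon\ge0$. For short runs, the exact profile remains a maximum over the $K+1$ pairs of Theorem 5.1, and we give no explicit value of $N_0$. Second, records must be sampled independently of one another, which excludes shuffling and fixed-size batches. Third, exactness requires $C$ to be entrywise nonnegative and refers to releasing the whole transcript.

## References

[1] I. Mironov, K. Talwar, L. Zhang. Rényi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

[2] A. Ganesh. Tight group-level DP guarantees for DP-SGD with sampling via mixture of Gaussians mechanisms. arXiv:2401.10294, 2024.

[3] C. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. ICLR, 2024.

[4] C. Choquette-Choo, A. Ganesh, S. Haque, T. Steinke, A. Thakurta. Near-exact privacy amplification for matrix mechanisms. ICLR, 2025.

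[5] L. Chua et al. Balls-and-bins sampling for DP-SGD. AISTATS, 2025.

[6] J. Schuchardt, M. Stoian, A. Kosmala, S. Günnemann. Unified mechanism-specific amplification by subsampling and group privacy amplification. NeurIPS, 2024.

[7] A. Saxena, J. Schuchardt, Y. Scholten, S. Günnemann. Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy. arXiv:2605.21780, 2026.

[8] Y. Jiang, X. Luo, Y. Yang, X. Xiao. Calibrating noise for group privacy in subsampled mechanisms. PVLDB, 2024.

[9] V. Feldman, M. Shenfeld. Privacy amplification by random allocation. 2025.

[10] J. Schuchardt, N. Kalinin. Sampling-free privacy accounting for matrix mechanisms under random allocation. arXiv:2601.21636, 2026.

[11] C. J. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769, 2024.

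[12] J.-P. Kahane. Une inégalité du type de Slepian et Gordon sur les processus gaussiens. Israel J. Math., 1986.

[13] J. Ginibre. General formulation of Griffiths' inequalities. Comm. Math. Phys., 1970.

[14] M. Boué, P. Dupuis. A variational representation for certain functionals of Brownian motion. Ann. Probab., 1998.

[15] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.

[16] Y. Hu. Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. J. Theoret. Probab., 1997.

[17] G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probab. Theory Related Fields, 2004.

[18] T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. IEEE Trans. Inform. Theory, 2014.

[19] Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models.* Springer, 2003.

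[20] C. Houdré, V. Pérez-Abreu, D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. J. Fourier Anal. Appl., 1998.

[21] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.

[22] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[23] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications.* Springer, 1998.

## A Proof of the Transfer Inequality

Section A.1 states the tools and three lemmas. Section A.2 derives Theorem 4.1 from them, and Section A.3 proves the lemmas.

**Convention:** For random vectors, $\operatorname{cov}(F,G)=\mathbb E\langle F,G\rangle-\langle\mathbb EF,\mathbb EG\rangle$. For $\theta\in[-1,1]$, set $Z_\theta=\theta Z+\sqrt{1-\theta^2}\,Z'$, where $Z'$ is an independent copy of $Z$.

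### A.1 Auxiliary Lemmas

We use three standard facts.

**(F1) Gaussian interpolation** [12, 20]. For smooth $\Psi$ whose derivatives grow at most exponentially,
$$\frac{d}{d\theta}\mathbb E\Psi(Z,Z_\theta)=\mathbb E\sum_i\partial_{x_i}\partial_{y_i}\Psi(Z,Z_\theta).$$
For locally Lipschitz $F,G:\mathbb R^n\to\mathbb R^n$ whose Jacobians grow at most exponentially,
$$\operatorname{cov}(F(Z),G(Z))=\int_0^1\mathbb E\operatorname{tr}\big(\nabla F(Z)\nabla G(Z_\theta)^{\top}\big)\,d\theta .$$

**(F2) Caffarelli's contraction theorem** [21]. A probability measure with a log-concave density with respect to $\mathcal N(m,I)$ is the image of $\mathcal N(0,I)$ under a 1-Lipschitz map.

**(F3) The variational formula** [14, 15]. Let $W$ be a Brownian motion with respect to some filtration, and let $\psi$ be regular. Then
$$\log\mathbb Ee^{\psi(W_1)}=\max_u\mathbb E\Big[\psi\Big(W_1+\int_0^1u_t\,dt\Big)-\frac12\int_0^1|u_t|^2dt\Big],$$
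where the maximum is over bounded progressively measurable $u$ and is attained.

**Lemma A.1.** *Let $\psi_1,\psi_2$ be regular and convex, and let $\alpha>0$, $\beta\ne0$, $\tau>0$. Under the probability measure $\mu\propto e^{\alpha\psi_1+\beta\psi_2}\mathcal N(0,\tau I)$, we have $\operatorname{cov}_\mu(\nabla\psi_1,\nabla\psi_2)\ge0$.*

In the next two lemmas, $A,B$ are bounded and independent, $\alpha\ge\frac12$ and $\alpha\ne1$. Both sides of (1) are compared with
$$J_\alpha=\frac1{\alpha-1}\log\mathbb E\big[L_A(Z)^\alpha L_B(Z_c)^\alpha\big],\qquad c=\frac{1-\alpha}{\alpha}.$$
The condition $\alpha\ge\frac12$ is exactly what makes $c$ a valid correlation.

**Lemma A.2.** $D_\alpha(P_A\|P_B)\le J_\alpha$.

**Lemma A.3.** *We have $D_\alpha(P_{A-B}\|P_0)=J_\alpha+\Gamma(\alpha)$, where $\Gamma$ is nonnegative and continuous on $[\frac12,\infty)$. It is positive on this whole interval unless $\langle A-A',B-B'\rangle=0$ almost surely.*

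### A.2 Proof of Theorem 4.1

For bounded $A,B$ and $\alpha\ne1$, Lemmas A.2 and A.3 give
$$D_\alpha(P_A\|P_B)+\Gamma(\alpha)\le D_\alpha(P_{A-B}\|P_0).$$
Letting $\alpha\uparrow1$ covers $\alpha=1$. This proves (1) and its strict form for bounded vectors.

In general, let $A_k,B_k$ be independent, with the laws of $A,B$ conditioned to have norm at most $k$. Then $L_{A_k}$, $L_{B_k}$ and $L_{A_k-B_k}$ converge pointwise to $L_A$, $L_B$ and $L_{A-B}$. Each is at most $1+o(1)$ times its limit, uniformly in $x$. For $\alpha<1$, dominated convergence applies to both sides of (1). For $\alpha>1$, use Fatou's lemma on the left and the uniform bound on the right. Letting $\alpha\uparrow1$ again covers $\alpha=1$.

Finally, let $0<\alpha<\frac12$, $A=0$, and let $B$ be uniform on $\{0,b\}$. As $b\to\infty$, subadditivity of powers below one gives $M_\alpha(P_0\|P_B)\to2^{\alpha-1}$ and $M_\alpha(P_{-B}\|P_0)\to2^{-\alpha}$. The left side of (1) tends to $\log2$, and the right side tends to $\frac{\alpha}{1-\alpha}\log2<\log 2$. ∎

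### A.3 Auxiliary Lemmas: Proofs

**Proof of Lemma A.1.** By rescaling, take $\tau=1$. Define, in this order,
$$p_1=\mathbb E_\mu\nabla\psi_1,\qquad f(x)=e^{\alpha(\psi_1(x)-\langle p_1,x\rangle)},\qquad \nu\propto e^{\beta\psi_2}\mathcal N(\alpha p_1,I),\qquad p_2=\mathbb E_\nu\nabla\psi_2,$$
where $\nu$ is a probability measure. The function $f$ is convex, and $\mu\propto f\nu$. Since $\nabla\psi_1-p_1$ has mean zero under $\mu$,
$$\operatorname{cov}_\mu(\nabla\psi_1,\nabla\psi_2)=\mathbb E_\mu\langle\nabla\psi_1-p_1,\nabla\psi_2-p_2\rangle=\frac{\Theta}{\alpha\,\mathbb E_\nu f},\qquad\Theta=\mathbb E_\nu\langle\nabla f,\nabla\psi_2-p_2\rangle .$$
It remains to show $\Theta\ge0$.

Put $m=\alpha p_1+\beta p_2$. The density of $\nu$ with respect to $\mathcal N(m,I)$ is $h(x)\propto e^{\beta(\psi_2(x)-\langle p_2,x\rangle)}$. From $\nabla h=\beta h(\nabla\psi_2-p_2)$ we obtain
$$\mathbb E\nabla h(m+Z)=0,\qquad\beta\Theta=\mathbb E\langle\nabla f,\nabla h\rangle(m+Z).\tag{3}$$

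*(Case $\beta>0$.)* Here $h$ is convex. By (3) and (F1),
$$\beta\Theta=\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2f(m+Z)\,\nabla^2h(m+Z_\theta)\big)d\theta\ge0,$$
because both Hessians are positive semidefinite.

*(Case $\beta<0$.)* Let $X\sim\nu$. Gaussian integration by parts turns (3) into $\mathbb EX=m$ and
$$\beta\Theta=\operatorname{cov}(\nabla f(X),X)-\mathbb E\Delta f(X).$$
Now $h$ is log-concave, so (F2) lets us write $X=S(Z)$ with $S$ 1-Lipschitz. By (F1),
$$\operatorname{cov}(\nabla f(X),X)=\int_0^1\mathbb E\operatorname{tr}\big(\nabla^2f(X)\,\nabla S(Z)\nabla S(Z_\theta)^\top\big)d\theta\le\mathbb E\Delta f(X).$$
The last step uses $\operatorname{tr}(HM)\le\operatorname{tr}H$ for $H\succeq0$ and $\|M\|_{\rm op}\le1$. Hence $\beta\Theta\le0$, and $\Theta\ge0$. ∎

**Proof of Lemma A.2.** For $\alpha=\frac12$ we have $c=1$, and equality holds. Assume $\alpha>\frac12$ and put $\lambda=(2\alpha-1)^{-1/2}$. Then
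$$\alpha(1-c)=2\alpha-1,\qquad\sqrt{1-c^2}=(1-c)\lambda.\tag{4}$$

*(Three control problems.)* Let $W,W^\perp$ be independent Brownian motions in $\mathbb R^n$, and let $W'=cW+\sqrt{1-c^2}\,W^\perp$. For bounded drifts $u,v$, progressively measurable in the joint filtration, define
$$X_t=W_t+\int_0^tu,\qquad X'_t=W'_t+\int_0^tu,\qquad Y_t=W'_t+\lambda\int_0^tv,\qquad X''_t=W'_t+\int_0^t\big(cu+\sqrt{1-c^2}\,v\big).$$
Consider the objectives
$$\begin{aligned}
F(u,v)&=\mathbb E\Big[\alpha\ell_A(X_1)+\alpha\ell_B(X''_1)-\tfrac12\textstyle\int_0^1(|u|^2+|v|^2)\Big],\\
F_1(u)&=\mathbb E\Big[\alpha\ell_A(X_1)+(1-\alpha)\ell_B(X'_1)-\tfrac12\textstyle\int_0^1|u|^2\Big],\\
F_2(v)&=\mathbb E\Big[\ell_B(Y_1)-\tfrac12\textstyle\int_0^1|\lambda v|^2\Big].
\end{aligned}$$
Applying (F3) to $(W,W^\perp)$ and to $W'$ gives
$$\max F=(\alpha-1)J_\alpha,\qquad\max F_2=\log\mathbb EL_B(Z)=0.\tag{5}$$

*(Convexity.)* By (4), $\alpha X''=(1-\alpha)X'+(2\alpha-1)Y$. If $\alpha<1$, this writes $X''$ as a convex combination of $X'$ and $Y$. If $\alpha>1$, it writes $Y$ as a convex combination of $X''$ and $X'$. Since $\ell_B$ is convex and $(2\alpha-1)\lambda^2=1$, both cases give
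$$(\alpha-1)\big[F(u,v)-F_1(u)-(2\alpha-1)F_2(v)\big]\ge0.\tag{6}$$

*(Evaluating $F_1$.)* Fact (F3) does not apply directly to $F_1$, because $X$ and $X'$ share a drift but have different noise. Define
$$V(t,x,x')=\log\mathbb E\exp\big(\alpha\ell_A(x+\sqrt{1-t}\,Z)+(1-\alpha)\ell_B(x'+\sqrt{1-t}\,Z)\big).$$
Then $V(0,0,0)=(\alpha-1)D_\alpha(P_A\|P_B)$, and every spatial derivative of $V$ of positive order is bounded uniformly in $t$. Write $\mathsf DV=\nabla_xV+\nabla_{x'}V$. The heat equation for $e^V$ gives
$$\partial_tV+\tfrac12(\Delta_x+\Delta_{x'})V+\sum_i\partial_{x_i}\partial_{x'_i}V+\tfrac12|\mathsf DV|^2=0.$$
Differentiating under the expectation shows that $\sum_i\partial_{x_i}\partial_{x'_i}V=\alpha(1-\alpha)R$. Here $R(t,x,x')$ is the covariance in Lemma A.1 for $\psi_1=\ell_A(x+\cdot)$, $\psi_2=\ell_B(x'+\cdot)$, $\beta=1-\alpha$ and $\tau=1-t$. Hence $R\ge0$.

In Itô's formula for $V(t,X_t,X'_t)$, the mixed derivative has coefficient $c$. The drift of this process is therefore
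$$(c-1)\alpha(1-\alpha)R+\langle u,\mathsf DV\rangle-\tfrac12|\mathsf DV|^2 .$$
Taking expectations and using (4),
$$F_1(u)=V(0,0,0)+(\alpha-1)(2\alpha-1)\,\mathbb E\int_0^1R\,dt-\tfrac12\mathbb E\int_0^1|u-\mathsf DV|^2dt.\tag{7}$$

*(Case $\alpha>1$.)* Take $u_t=\mathsf DV(t,X_t,X'_t)$. This feedback is bounded and Lipschitz, so it defines an admissible drift. Let $v$ maximize $F_2$. By (5), (6) and (7),
$$(\alpha-1)J_\alpha\ge F(u,v)\ge F_1(u)\ge V(0,0,0).$$

*(Case $\alpha<1$.)* Let $(u,v)$ maximize $F$. By the same three relations,
$$(\alpha-1)J_\alpha=F(u,v)\le F_1(u)+(2\alpha-1)F_2(v)\le V(0,0,0).$$
In both cases, dividing by $\alpha-1$ proves the lemma. ∎

**Proof of Lemma A.3.** For $\kappa\in[0,1]$, set
$$S_\kappa(x,y)=\mathbb E\exp\big(\langle A,x\rangle+\langle B,y\rangle+\kappa\langle A,B\rangle-\tfrac12|A|^2-\tfrac12|B|^2\big),$$
$$c_\kappa=\frac{1-\alpha-\kappa}{\alpha}\in[-1,1],\qquad\Psi(\kappa)=\mathbb E\,S_\kappa(Z,Z_{c_\kappa})^\alpha .$$
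At $\kappa=0$ we have $S_0(x,y)=L_A(x)L_B(y)$ and $c_0=c$. At $\kappa=1$ we have $c_1=-1$ and $S_1(x,-x)=L_{A-B}(x)$. Thus
$$\Psi(0)=e^{(\alpha-1)J_\alpha},\qquad\Psi(1)=M_\alpha(P_{A-B}\|P_0).$$

Let $\widehat{\mathbb E}$ denote expectation under the law of $(A,B)$ tilted by the exponential in $S_\kappa(x,y)$. Direct differentiation gives
$$\partial_\kappa S_\kappa^\alpha=\alpha S_\kappa^\alpha\,\widehat{\mathbb E}\langle A,B\rangle,\qquad\sum_i\partial_{x_i}\partial_{y_i}S_\kappa^\alpha=\alpha S_\kappa^\alpha\Big(\widehat{\mathbb E}\langle A,B\rangle+(\alpha-1)\langle\widehat{\mathbb E}A,\widehat{\mathbb E}B\rangle\Big).$$
Since $dc_\kappa/d\kappa=-1/\alpha$, (F1) yields
$$\Psi'(\kappa)=(\alpha-1)\,\mathbb E\big[S_\kappa^\alpha\,\widehat{\operatorname{cov}}(A,B)\big].$$
The claimed identity therefore holds with
$$\Gamma(\alpha)=\int_0^1\frac{\mathbb E[S_\kappa^\alpha\,\widehat{\operatorname{cov}}(A,B)]}{\mathbb ES_\kappa^\alpha}\,d\kappa .$$
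This expression is continuous on $[\frac12,\infty)$ by dominated convergence.

To determine its sign, take two independent samples $(A,B)$ and $(A',B')$ from the tilted law, and put $\zeta=\langle A-A',B-B'\rangle$. Then $\widehat{\mathbb E}\zeta=2\,\widehat{\operatorname{cov}}(A,B)$. Exchanging $B$ and $B'$ preserves the untilted product law, negates $\zeta$, and multiplies the tilting weight by $e^{-\kappa\zeta}$. Hence $\widehat{\mathbb E}\zeta=-\widehat{\mathbb E}[\zeta e^{-\kappa\zeta}]$, and
$$4\,\widehat{\operatorname{cov}}(A,B)=\widehat{\mathbb E}\big[\zeta(1-e^{-\kappa\zeta})\big]\ge0 .$$
For $\kappa>0$, equality forces $\zeta=0$ almost surely. The tilted and untilted laws have the same null sets, which completes the proof. ∎

## B Proofs of the Privacy Guarantees

### B.1 Proof of Theorem 5.1

*(Lower bound.)* Take $d=1$. Let $D$ consist of $r$ records with $g_t\equiv1$, and let $D'$ consist of $s$ other records with $g_t\equiv-1$. After division by $\sigma$, the outputs have laws $P_{U_r}$ and $P_{-U_s}$.

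*(Reduction to the edited records.)* Let $D\approx_{r,s}D'$. By padding with records whose queries vanish, assume that exactly $r$ records are removed and exactly $s$ are inserted. By joint convexity of $H_\varepsilon$, we may condition on the participation vectors of the common records. Their contribution to $y_t$ is then a known function of $y_{<t}$. Subtracting it and dividing by $\sigma$ is an invertible map of transcripts, so it preserves $H_\varepsilon$.

Let $\eta$ and $\eta'$ collect the participation vectors of the removed and the inserted records. The two transcript densities are now
$$\mathbb E_\eta\prod_t\varphi\big(y_t-m_t(\eta;y_{<t})\big)\qquad\text{and}\qquad\mathbb E_{\eta'}\prod_t\varphi\big(y_t-m'_t(\eta';y_{<t})\big).$$
Because $C$ is nonnegative, $|m_t|\le a_t(\eta)$ and $|m'_t|\le b_t(\eta')$, where $a(\eta)$ and $b(\eta')$ are the corresponding values of $U_r$ and $U_s$.

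*(One step.)* Let $w_i,w'_j\ge0$, $|m_i|\le a_i$ and $|m'_j|\le b_j$. We claim that
$$\int\Big(\sum_iw_i\varphi(y-m_i)-\sum_jw'_j\varphi(y-m'_j)\Big)_+dy\le\int\Big(\sum_iw_i\varphi(y-a_ie_1)-\sum_jw'_j\varphi(y+b_je_1)\Big)_+dy.\tag{8}$$
Let $E$ be the set where the left integrand is positive, and write $\mathcal N(0,I)(E)=\Phi(z)$ with $z\in[-\infty,\infty]$. The Neyman–Pearson bound used in randomized smoothing [22] states that
$$\Phi(z-|m|)\le\mathcal N(m,I)(E)\le\Phi(z+|m|).$$
The left side of (8) is thus at most $\sum_iw_i\Phi(z+a_i)-\sum_jw'_j\Phi(z-b_j)$. This equals the integral of the bracket on the right over the half-space $\{\langle y,e_1\rangle\ge-z\}$, which proves (8).

*(All steps.)* For $0\le k\le T$, define a hybrid pair that uses the true means at times $t\le k$ and the means $a_te_1$ and $-b_te_1$ at times $t>k$. In hybrids $k$ and $k-1$, the factors at times other than $k$ coincide and do not depend on $y_k$. Fix all $y_t$ with $t\ne k$, apply (8) in the variable $y_k$, and integrate over the remaining variables. This shows that $H_\varepsilon$ for hybrid $k$ is at most $H_\varepsilon$ for hybrid $k-1$.

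Hybrid $T$ is the true pair. Hybrid $0$ is $(P_{U_r},P_{-U_s})$ together with independent noise coordinates that have the same law on both sides. ∎

### B.2 Proof of Theorem 5.2

For $\alpha\ne1$, Taylor's formula for $x^\alpha$ at $x=1$ gives
$$\frac{M_\alpha(P\|Q)-1}{\alpha-1}=\alpha\int_0^\infty t^{\alpha-2}\big(H_{\log t}(P\|Q)-(1-t)_+\big)\,dt,$$
and $D_\alpha$ is an increasing function of the left side. Domination of profiles on all of $\mathbb R$ therefore implies domination of $D_\alpha$, also at $\alpha=1$ by taking a limit. By Theorem 5.1,
$$\rho_K(\alpha)=\max_{r+s=K}D_\alpha(P_{U_r}\|P_{-U_s}).$$
Take independent $A\sim U_r$ and $B\sim-U_s$. Then $A-B\sim U_K$, so Theorem 4.1 bounds every term by the term with $(r,s)=(K,0)$.

Suppose that $r,s\ge1$ and that $\sigma^{-1}C\xi_1$ takes two values $w\ne w'$ with positive probability. Then the event $A-A'=B-B'=w-w'$ has positive probability, so the inequality is strict. ∎

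### B.3 Proof of Theorem 5.3

There are finitely many splits, so fix a mixed one and take $A,B$ as in Section B.2. The repeated mechanism has the form of Section 3, with a block-diagonal matrix and participation law $\pi^{\otimes N}$. By Theorem 5.1, we must compare
$$\delta_N(\varepsilon)=H_\varepsilon(P_{A-B}^{\otimes N}\|P_0^{\otimes N})\qquad\text{and}\qquad\tilde\delta_N(\varepsilon)=H_\varepsilon(P_A^{\otimes N}\|P_B^{\otimes N}).$$

Put $\Lambda(\alpha)=\log M_\alpha(P_{A-B}\|P_0)$ and $\tilde\Lambda(\alpha)=\log M_\alpha(P_A\|P_B)$. Both are finite, smooth and convex on $\mathbb R$, and both vanish at $0$ and $1$. Their derivatives at $1$ are the corresponding divergences $D_1$. The strict form of Theorem 4.1, applied to $(A,B)$ and to $(B,A)$, gives
$$\tilde\Lambda(\alpha)<\Lambda(\alpha)\ \ (\alpha>1),\qquad\tilde\Lambda'(1)<\Lambda'(1),\qquad\min\{\tilde\Lambda(\alpha),\tilde\Lambda(1-\alpha)\}>\Lambda(\alpha)\ \ (\tfrac12\le\alpha<1).\tag{9}$$
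Define
$$I(x)=\sup_{\alpha\ge1}\{(\alpha-1)x-\Lambda(\alpha)\},\qquad G(x)=\max_{0\le\alpha\le1}\{(\alpha-1)x-\Lambda(\alpha)\},$$
and define $\tilde I,\tilde G$ in the same way. Since $\ell_{A-B}$ is unbounded above, $\Lambda$ grows superlinearly. Hence $I$ is finite and continuous, and its supremum is attained.

Let $\Sigma_N$ be the log-likelihood ratio of $N$ samples drawn from $P_{A-B}$. Then
$$(1-e^{-1})\Pr(\Sigma_N\ge\varepsilon+1)\le\delta_N(\varepsilon)\le\Pr(\Sigma_N\ge\varepsilon),\qquad1-\delta_N(\varepsilon)=\mathbb Ee^{-(\Sigma_N-\varepsilon)_+},$$
and the same relations hold for the mixed pair. Cramér's theorem and Varadhan's lemma [23] give
$$\tfrac1N\log\delta_N(Nx)\to-I(x),\qquad\tfrac1N\log(1-\delta_N(Nx))\to-G(x),\qquad\tfrac1N\log(1-\tilde\delta_N(Nx))\to-\tilde G(x).$$
These functions are monotone in $x$ and have continuous limits, so the convergence is uniform on compact sets. Chernoff's bound gives $\tilde\delta_N(Nx)\le e^{-N\tilde I(x)}$ for every $N$. Fix $x_0\in(\tilde\Lambda'(1),\Lambda'(1))$, and write $\varepsilon=Nx$.

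*(Small $x$.)* Let $0\le x\le x_0$. Then $G(x)>0$, because $x<\Lambda'(1)$. Let $\alpha$ attain $\tilde G(x)$.

- If $\alpha\in\{0,1\}$, then $\tilde G(x)\le0<G(x)$.
- If $\frac12\le\alpha<1$, then (9) gives $\tilde G(x)<G(x)$.
- If $0<\alpha<\frac12$, then (9) and $(\alpha-1)x\le-\alpha x$ give $\tilde G(x)<-\alpha x-\Lambda(1-\alpha)\le G(x)$.

By compactness, $G-\tilde G$ has a positive minimum on $[0,x_0]$. Hence $\tilde\delta_N(Nx)<\delta_N(Nx)$ throughout this interval for large $N$.

*(Large $x$.)* Let $w_{\max}$ be the largest norm in the support of $\sigma^{-1}C\xi_1$, and put $\mu=Kw_{\max}$. A sum of $K$ vectors from this support has norm $\mu$ only if they are all equal. Since $r,s\ge1$ and the support has at least two points, every value $a$ of $A$ admits a value $b(a)$ of $B$ with $|a-b(a)|<\mu$. Choose $\mu'\in(0,\mu)$ that bounds these finitely many distances. Let $p>0$ be a lower bound on the probabilities of all atoms of $B$ and of $A-B$.

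For $\alpha\ge1$, Jensen's inequality gives
$$M_\alpha(P_A\|P_B)\le\mathbb E\int\varphi(y-A)^\alpha\big(p\,\varphi(y-b(A))\big)^{1-\alpha}dy\le p^{1-\alpha}e^{\alpha(\alpha-1)\mu'^2/2}.$$
It follows that $\tilde I(x)\ge(1-o(1))\,x^2/(2\mu'^2)$ as $x\to\infty$.

On the other side, testing with a product event gives $\delta_N(Nx)\ge\delta_1(x)^N$. Since $A-B$ has an atom of norm $\mu$,
$$\delta_1(x)\ge p\,H_{x+\log(1/p)}\big(\mathcal N(\mu,1)\|\mathcal N(0,1)\big)=e^{-(1+o(1))x^2/(2\mu^2)}.$$
As $\mu'<\mu$, there is $x_1>x_0$ such that $\tilde\delta_N(Nx)<\delta_N(Nx)$ for all $x\ge x_1$ and all $N\ge1$.

*(Intermediate $x$.)* Let $x_0\le x\le x_1$. Then $\tilde I(x)>0$, because $x>\tilde\Lambda'(1)$. Either $I(x)=0$, or $I(x)$ is attained at some $\alpha>1$, where (9) applies. In both cases $\tilde I(x)>I(x)$. The difference is lower semicontinuous, so it is bounded below by a positive constant on $[x_0,x_1]$. Hence $\tilde\delta_N(Nx)<\delta_N(Nx)$ throughout this interval for large $N$. The three ranges cover all $\varepsilon\ge0$. ∎
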